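\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{pro}[theo]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{center}
{\bf\Large High-resolution limit of spectral clustering\\ and condensation on level sets}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent When the number of clusters is large, $k$-means distributes them in proportion to $f^{d/(d+2)}$, where $f$ is the density of the data. We establish the corresponding law for spectral clustering, with no eigengap or separation assumption. The law has a threshold $t$, although the algorithm contains none. With the normalization of Ng, Jordan and Weiss, almost all clusters lie in $\{f>t\}$. With the random walk eigenvectors, or with diffusion maps, almost all lie in $\{f<t\}$. In each case the remaining region is represented by one limit centroid. For diffusion maps, we further prove that a single cluster of the optimal partition contains the level set $\{f\ge t\}$, up to a vanishing fraction of the sample, however many components this set has.
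\end{abstract}

\section{Introduction}

A clustering method is understood once its output can be described in terms of the distribution of the data. For $k$-means this description is classical. The centroids converge to an optimal quantizer (Pollard, 1981). As their number grows, they spread over $\R^d$ with a density proportional to $f^{d/(d+2)}$, where $f$ is the density of the observations; see Zador (1982) and Graf and Luschgy (2000).

\emph{Spectral clustering} applies $k$-means after embedding the data by the eigenvectors of a normalized similarity matrix. The usual embeddings are those of Shi and Malik (2000), of Ng, Jordan and Weiss (2002), and the diffusion map (Lafon and Lee, 2006). For a fixed number of clusters, convergence was proved by von Luxburg et al.\ (2008) at a fixed scale $h$, and by Garc\'ia Trillos and Slep\v cev (2018) when $h\to0$. The resulting partition has been described for well separated groups; see Schiebinger et al.\ (2015), Garc\'ia Trillos et al.\ (2021) and, for many groups, Peng et al.\ (2017).

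For Hartigan (1975), the clusters are the connected components of the level set
\[
\mathcal L(t)=\{x\in\R^d: f(x)\ge t\}.
\]
Pelletier and Pudlo (2011) showed that spectral clustering recovers them if the points of low estimated density are first removed, and Hofmeyr (2018) extended this to vanishing scales. Pelletier and Pudlo raised two questions. What does spectral clustering represent for the distribution, in the way that $k$-means represents an optimal quantizer? And does a link with level sets persist without the preprocessing, for instance when $h\to0$?

We answer both questions in the regime of Zador's theorem, where the number $K$ of clusters tends to infinity. It may do so at any rate with $Kh^d\to0$, and $h$ may be any scale above the connectivity scale. We obtain the limit density of the clusters (Theorem~\ref{th:law}). It is proportional to $N(t/f)$ for the algorithm of Ng, Jordan and Weiss, and to $N(f/t)$ for the other two. The level $t$ is fixed by normalization, and the profile $N$, which depends neither on $f$ nor on the similarity function, satisfies
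\[
N(z)\asymp z^{-d/(d+2)}(1-z)_+^d .
\]
The first factor has Zador's exponent. The second makes a level set appear. Thus one standard algorithm performs a level set extraction by itself, while the other two spend their clusters on the low density region. For exact minimizers we also prove that a giant cluster forms (Theorem~\ref{th:giant}).

To our knowledge, no limit law was available in this regime. The closest result is that of Marin et al.\ (2019), who showed, for a fixed number of groups, that kernel $k$-means tends to isolate modes and that the normalized cut favors sparse subsets. Point densities that vanish where $f$ is small also occur in unbalanced quantization (Bourne et al., 2018). The reduction to a problem on cubes is standard in quantization theory. Our spectral estimate combines the arguments of Li and Yau (1983) and Kr\"oger (1992) with a comparison of graph and continuum energies as in Garc\'ia Trillos and Slep\v cev (2018).

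Section 2 gives the assumptions, the algorithms and the limit objects. The results are stated in Section 3 and illustrated in Section 4. Sections 5 and 6 contain the proofs. The profile $N$ is studied in Appendix A.

\section{Spectral clustering algorithm}

\subsection{Mathematical setting and assumptions}

The observations $X_1,X_2,\dots$ are independent with density $f$ on $\R^d$, $d\ge1$. We write $|A|$ for the volume of a subset of $\R^d$ and $|C|$ for the cardinality of a set of indices.

\begin{quote}
{\bf Assumption 1.} (i) $\Omega$ is a bounded open set with Lipschitz boundary; (ii) $f$ is continuous and positive on $\overline\Omega$, and zero elsewhere; (iii) $|\{f=t\}|=0$ for every $t>0$.

{\bf Assumption 2.} (i) $k(x)=k_0(|x|)$, where $k_0$ is bounded, nonincreasing, positive at $1/2$ and zero on $(1,\infty)$; (ii) $\int k=1$; (iii) $h=h_n\to0$ and $nh^d/\log n\to\infty$.
\end{quote}

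Set $\sigma^2=\int x_1^2k(x)\,dx$ and $\av(g)=|\Omega|^{-1}\int_\Omega g$. Constants denoted by $c$, or implied by $\lesssim$, $\asymp$ and $O(\cdot)$, do not depend on $n$. The trace and Hilbert--Schmidt norms are $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm HS}$. The Fourier transform is $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$.

\subsection{Algorithm}

Define
\[
\mathbf W(i,j)=\frac1{nh^d}\,k\Big(\frac{X_i-X_j}h\Big),\qquad D_i=\sum_j\mathbf W(i,j),\qquad \mathbf D={\rm diag}(D_i).
\]
The degree $D_i$ is the kernel density estimate at $X_i$. Let $1=\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf S=\mathbf D^{-1/2}\mathbf W\mathbf D^{-1/2}$, with any orthonormal eigenvectors $U_1,\dots,U_n$. The vectors $\mathbf D^{-1/2}U_j$ are eigenvectors of the transition matrix $\mathbf D^{-1}\mathbf W$. The algorithm uses $m=m_n$ eigenvectors to form $K=K_n$ clusters.

\begin{quote}
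{\bf Assumption 3.} $m\to\infty$, $mh^d\to0$, and $K/m\to\alpha\in(0,\infty)$.
\end{quote}

The usual choice is $K=m$. Put $\ell=(|\Omega|/m)^{1/d}$, so that $h\ll\ell\ll1$. The point $X_i$ is represented by one of the vectors
\begin{align*}
\text{(RW)}\quad&\rho_i=D_i^{-1/2}\,\big(U_j(i)\big)_{j\le m},\\
\text{(NJW)}\quad&\rho_i=\Big(\frac m{n|\Omega|}\Big)^{1/2}\frac{(U_j(i))_{j\le m}}{\|(U_j(i))_{j\le m}\|},\\
\text{(DM)}\quad&\rho_i=D_i^{-1/2}\,\big(\lambda_j^sU_j(i)\big)_{j\le n}.
\end{align*}
These are the random walk embedding of Shi and Malik, the embedding of Ng, Jordan and Weiss, and the diffusion map. In (NJW) the constant factor does not affect the partition, and $0/0$ is any unit vector. In (DM) the integer $s$ satisfies $4\pi\sigma^2h^2s\sim\ell^2$. There $m$ is an effective dimension, and every diffusion time with $s\to\infty$ and $sh^2\to0$ is covered.

For nonempty $C\subset\{1,\dots,n\}$, let $\bar\rho_C$ be the mean of $\rho_i$ over $C$, and call $G(C)=|C|\,\|\bar\rho_C\|^2$ the \emph{gain} of $C$. The $k$-means cost of a partition $\mathcal P$ is
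\begin{equation}\label{cost}
\sum_{C\in\mathcal P}\sum_{i\in C}\|\rho_i-\bar\rho_C\|^2=\sum_i\|\rho_i\|^2-\sum_{C\in\mathcal P}G(C).
\end{equation}
Splitting a cluster never increases it. A sequence $\mathcal P_n$ of partitions into $K$ clusters is \emph{asymptotically optimal} if its cost is within $o(m)$ of the minimum. The minimum is $O(m)$, so any $(1+o(1))$-approximate minimizers qualify. We denote by $C(i)$ the cluster containing $i$.

\subsection{Limit objects associated with the algorithm}

Let $B$ be the centered ball of volume one, and $r_d$ its radius. Set $\psi=\one_B$ for (RW) and (NJW), and $\psi(\xi)=e^{-\pi|\xi|^2}$ for (DM). The limit gain of a set $A$ of finite volume is
\[
e(A)=\frac1{|A|}\int\psi(\xi)\,|\hat\one_A(\xi)|^2d\xi\ \le\ \min(1,|A|),
\]
with $e(A)=0$ if $|A|=0$. For $z>0$, define
\begin{equation}\label{p}
p(z)=\sup\ R^{-d}\sum_j\big(e(A_j)-z\big),
\end{equation}
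the supremum being over $R>0$ and over finite, possibly empty, families of disjoint measurable subsets of $[0,R]^d$. This is the best profit per unit volume when each cluster has price $z$. The function $p$ is convex and nonincreasing, with values in $[0,1]$. Let $-N$ be its right derivative.

\begin{pro}\label{pr:N}
For all $z>0$, $N(z)\asymp z^{-d/(d+2)}(1-z)_+^d$, with constants depending only on $d$. Moreover, $1-e([0,R]^d)\lesssim1/R$.
\end{pro}

Define a weight on $\overline\Omega$, extended by zero elsewhere, by
\[
w=1/f\quad\text{for (RW) and (DM)},\qquad w=f\quad\text{for (NJW)}.
\]
The function $N$ has countably many jumps, so Assumption 1(iii) makes $\mu\mapsto\av N(\mu/w)$ continuous. This map decreases from $+\infty$ to $0$. We fix $\mu>0$ such that
\begin{equation}\label{mu}
\av N(\mu/w)=\alpha .
\end{equation}
By monotonicity, all solutions give the same function $N(\mu/w)$ almost everywhere. Finally, let $\mathcal I=\{x\in\overline\Omega:w(x)\le\mu\}$. In terms of the density,
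\[
\begin{array}{lll}
\mathcal I=\mathcal L(t),& t=1/\mu,&\text{for (RW) and (DM)},\\
\mathcal I=\{x\in\overline\Omega:f(x)\le t\},& t=\mu,&\text{for (NJW)}.
\end{array}
\]

\section{Main results}

Assumptions 1--3 are in force throughout. All statements hold on one event of probability one, simultaneously for all sequences of partitions concerned. To record where the clusters are, we give each of them mass $1/K$, shared equally among its points:
\[
\nu_n=\frac1K\sum_{C\in\mathcal P_n}\frac1{|C|}\sum_{i\in C}\delta_{X_i}.
\]

\begin{theo}[High-Resolution Limit]\label{th:law}
For each of the three embeddings, and every asymptotically optimal sequence $\mathcal P_n$,
\[
\nu_n\longrightarrow\frac1{\alpha|\Omega|}\,N\Big(\frac\mu{w(x)}\Big)\one_\Omega(x)\,dx\qquad\text{weakly}.
\]
The minimal cost divided by $m$ converges to $\av\big(w\,[1-p(\mu/w)]\big)-\alpha\mu$.
\end{theo}

The proof is in Section 5. The reason for the threshold is as follows. Points at distance much larger than $\ell$ have nearly orthogonal representations. A cluster located near $x$ therefore gains at most about $w(x)$, whatever its size. The multiplier $\mu$ is the price of a centroid, and none is worth placing where $w<\mu$.

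The partition looks very different on the two sides of the threshold.

\begin{cor}\label{co:phases}
In the setting of Theorem~\ref{th:law}, the following hold.

1. For every $\eps>0$ there is $\Lambda$ such that, for large $n$, all but $\eps K$ clusters have between $n/(\Lambda K)$ and $\Lambda n/K$ points, a proportion at least $1-\eps$ of which lie in a ball of radius $\Lambda K^{-1/d}$.

2. Some $o(K)$ clusters contain all but $o(n)$ of the observations in $\mathcal I$. Moreover,
\[
\sum_{X_i\in\mathcal I}\|\bar\rho_{C(i)}\|^2=o(m),\qquad\text{whereas}\qquad\frac1m\sum_{X_i\in\mathcal I}\|\rho_i\|^2\to\av(w\one_{\mathcal I}).
\]

3. If an open set $O\subset\Omega$ is not contained in $\mathcal I$, there is $c>0$ such that any $o(K)$ clusters miss at least $cn$ observations of $O$ for large $n$.
\end{cor}

So the level set can be read from the partition: the interior of $\mathcal I$ is the largest open set that $o(K)$ clusters can cover. The points of $\mathcal I$ are represented by one limit centroid, the origin.

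Merging $o(K)$ clusters preserves asymptotic optimality. To identify an individual cluster, we therefore turn to exact minimizers and compare costs with precision $o(1)$.

\begin{theo}[Giant Cluster]\label{th:giant}
Consider (RW) or (DM). Suppose that $\Omega$ is connected, that $t<\max f$, and that $\mathcal P_n$ minimizes the cost. Then there is a cluster $C_n^*\in\mathcal P_n$ with the following properties.

1. Over every other cluster, the harmonic mean of the density estimates $D_i$ is at most $t+o(1)$, uniformly. Consequently $\liminf|C_n^*|/n\ge1-t|\Omega|$.

2. For (DM), $C_n^*$ contains all but $o(n)$ of the observations in $\mathcal L(t)$.
\end{theo}

Corollary~\ref{co:phases} and Theorem~\ref{th:giant} are proved in Section 6. By the second statement, diffusion maps merge all of Hartigan's clusters at level $t$, even though the number of available clusters tends to infinity. The cluster $C_n^*$ may also contain points lying between the small clusters outside $\mathcal L(t)$, but it fills no open set there.

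Some questions are left open. For (RW) and (NJW), we do not know whether the $o(K)$ clusters that cover $\mathcal I$ reduce to one at an exact minimizer. Like Zador's constant in general dimension, $N$ is defined by a variational problem that we do not solve in closed form. Finally, the results do not cover local minima whose cost is far from optimal.

\section{An example}

Pelletier and Pudlo motivate their extraction step by groups observed in background noise. Let $\Omega$ be connected, and let
\[
f=(1-\eta)f_0+\eta f_1
\]
satisfy Assumption 1. Here the signal $f_0$ is a continuous density with compact support in $\Omega$, the noise $f_1$ is a continuous positive density on $\overline\Omega$, and $\eta>0$ is small.

If $w\ge a$ on a set of volume $\theta|\Omega|$, then \eqref{mu} gives $\theta N(\mu/a)\le\alpha$. Hence $\mu\ge ca$, where $c>0$ depends only on $d$ and $\theta/\alpha$.

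For (NJW), apply this to a set on which $f_0$ is bounded below. The level $t$ stays bounded away from zero as $\eta\to0$. So for small $\eta$ the whole region of pure noise lies in $\mathcal I$, and almost all clusters are placed on the signal.

For (RW) and (DM), apply it to $\{f_0=0\}\cap\Omega$. Now $t=O(\eta)$, and almost all clusters lie where $f=O(\eta)$. By Theorem~\ref{th:giant}, \emph{one of the $K$ clusters contains a proportion $1-O(\eta)$ of the sample}.

In particular, for small $\eta$ the limit laws of (RW) and (NJW) are mutually singular, although the two embeddings differ only in the lengths of the vectors $\rho_i$.

\section{Proof of the high-resolution limit (Theorem~\ref{th:law})}

\subsection{Preliminaries}

Since $\Omega$ is Lipschitz, for every small $r$ it has a partition $\mathcal Y_r$ into sets of diameter at most $r$ and volume $\gtrsim r^d$. The Voronoi cells of a maximal $r/2$-separated subset will do.

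\begin{lem}\label{le:cells}
There is $\delta_n=o(h)$ such that, almost surely for large $n$, $\Omega$ has a partition $V_1,\dots,V_n$ with $V_i$ contained in the ball of center $X_i$ and radius $\delta_n$, and $\max_i\big|nf(X_i)|V_i|-1\big|\to0$.
\end{lem}

\begin{proof}
Choose $\delta_n=o(h)$ with $n\delta_n^d/\log n\to\infty$. By Chernoff's bound and the Borel--Cantelli lemma, each $Y\in\mathcal Y_{\delta_n}$ contains $(1+o(1))\,n\int_Yf$ observations, uniformly in $Y$. Divide $Y$ into that many pieces of equal volume, and use the uniform continuity of $f$ on $\overline\Omega$.
\end{proof}

The rest of the paper is deterministic, on the event of this lemma. Put $k^\pm(x)=k_0\big((|x|\mp2\delta_n/h)_+\big)$. For $x\in V_i$ and $y\in V_j$, the number $k((X_i-X_j)/h)$ lies between $k^-((x-y)/h)$ and $k^+((x-y)/h)$. The functions $k^\pm$ have uniformly bounded supports and tend to $k$ in $L^1$, and $k^-\gtrsim1$ on $\{|x|\le1/4\}$. Hence $D_i\asymp1$ for all $i$, and $D_i=f(X_i)+o(1)$ uniformly for $X_i$ in a compact subset of $\Omega$. In particular,
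\begin{equation}\label{deg}
\sum_i\Big|\frac1{D_i}-\frac1{f(X_i)}\Big|=o(n),\qquad\frac1n\sum_i\frac1{D_i}\to|\Omega|.
\end{equation}

With $a\in\mathbb C^n$ we associate two step functions,
\[
Ja=\sum_ia_i|V_i|^{-1/2}\one_{V_i},\qquad u_a=\sum_ia_i(n/D_i)^{1/2}\one_{V_i}.
\]
The map $J$ is an isometry into $L^2(\R^d)$. We have $Ja=\beta u_a$, where $\beta=(D_i/(n|V_i|))^{1/2}$ on $V_i$. Note that $\beta\asymp1$ on $\Omega$, and $\beta\to f$ locally uniformly in $\Omega$. Let
\[
\tau=2\pi^2\sigma^2h^2/\ell^2,\qquad E_j=(1-\lambda_j)/\tau,\qquad\mathcal E(a)=\tau^{-1}\langle a,(\mathbf I-\mathbf S)a\rangle .
\]
Since $\tau\mathcal E(a)=\frac12\sum_{i,j}\mathbf W(i,j)|D_i^{-1/2}a_i-D_j^{-1/2}a_j|^2$, the energy $\mathcal E(a)$ lies between the two quantities
\begin{equation}\label{form}
\frac{1\pm o(1)}{2\tau h^d}\iint_{\Omega^2}k^\pm\Big(\frac{x-y}h\Big)|u_a(x)-u_a(y)|^2f(x)f(y)\,dx\,dy .
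\end{equation}

\begin{lem}\label{le:poinc}
Let $H_r$ be the operator that averages over each cell of $\mathcal Y_r$. There are $r_0>0$ and $j_0$ such that, for $h\le r\le r_0$ and $j\ge j_0$,
\[
\|u_a-H_ru_a\|^2\lesssim(r/\ell)^2\mathcal E(a),\qquad E_j\gtrsim\big(\min(j,h^{-d})/m\big)^{2/d}.
\]
Moreover, $\lambda_n\ge-1+c$ and $\Tr\mathbf S^2\lesssim h^{-d}$.
\end{lem}

\begin{proof}
In a cube of side $r$, cut the segment $[x,y]$ into $q$ equal steps. The Cauchy--Schwarz inequality and a linear change of variables give
\[
\iint|u(x)-u(y)|^2\le q^{d+2}\iint_{|x-y|\le\sqrt d\,r/q}|u(x)-u(y)|^2 .
\]
Each $Y\in\mathcal Y_r$ lies in a subset of $\Omega$ which is a bi-Lipschitz image of such a cube. The constants are uniform, and these subsets have bounded overlap. Taking for $q$ a large multiple of $\lceil r/h\rceil$ and summing over $Y$, we get
\[
\|u-H_ru\|^2\lesssim r^2h^{-d-2}\iint_{\Omega^2,\ |x-y|\le h/4}|u(x)-u(y)|^2 .
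\]
With \eqref{form}, this is the first bound. It shows that $\mathcal E(a)\gtrsim(\ell/r)^2\|a\|^2$ on a subspace of codimension $O(r^{-d})$, and the min-max principle gives the second.

As in \eqref{form},
\[
\langle a,(\mathbf I+\mathbf S)a\rangle\gtrsim h^{-d}\sum_{Y\in\mathcal Y_{h/4}}\iint_{Y^2}|u_a(x)+u_a(y)|^2\ge h^{-d}\sum_Y2|Y|\int_Y|u_a|^2\gtrsim\|a\|^2 .
\]
Finally, the entries of $\mathbf S$ are nonnegative, are $O(1/(nh^d))$, and have sum $O(n)$.
\end{proof}

\subsection{Convergence of the embedding}

Let $\Pi$ be the orthogonal projector on the span of $U_1,\dots,U_m$, and let $T_0$ be the Fourier multiplier with symbol $\one_B(\ell\xi)$.

\begin{lem}\label{le:weyl}
We have $m^{-1}\sum_{j\le m}E_j\to\int_B|\xi|^2d\xi$ and $\|J\Pi J^*-\one_\Omega T_0\|_{\rm HS}^2=o(m)$.
\end{lem}

\begin{proof}
Write $\phi_j=JU_j$, $u_j=u_{U_j}$ and $\chi_\xi(x)=e^{2\pi i\xi\cdot x/\ell}$.

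\emph{Upper bound on the energy.} Fix $\eps\in(0,1)$ and $g\in C_c^\infty(\Omega)$ with $0\le fg\le1$ and $\int f^2g^2\ge(1-\eps)|\Omega|$. Let $a^\xi=J^*(\beta g\chi_\xi)$. On $V_i$, the function $u_{a^\xi}$ is the average of $g\chi_\xi$, so $u_{a^\xi}=g\chi_\xi+o(h/\ell)$. A Taylor expansion in \eqref{form} gives, uniformly for bounded $\xi$,
\[
\|a^\xi\|^2\to\int f^2g^2,\qquad\mathcal E(a^\xi)\to|\xi|^2\int f^2g^2 .
\]
Let $B'$ be the centered ball of volume $(1-\eps)^{-2}$, and set $\gamma_j=\ell^{-d}\int_{B'}|\langle U_j,a^\xi\rangle|^2d\xi$. By Plancherel's identity, $\gamma_j\le\|\beta g\phi_j\|^2\le1+o(1)$. Also $\sum_j\gamma_j\ge m/(1-\eps)-o(m)$. The $E_j$ are nonnegative and nondecreasing, so for large $n$,
\[
\sum_{j\le m}E_j\le\sum_j\gamma_jE_j=\ell^{-d}\int_{B'}\mathcal E(a^\xi)\,d\xi\le m\int_{B'}|\xi|^2d\xi+o(m).
\]
Letting $\eps\to0$,
\begin{equation}\label{kroger}
\limsup\frac1m\sum_{j\le m}E_j\le\int_B|\xi|^2d\xi .
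\end{equation}

\emph{The boundary layer.} Fix a small $\eta>0$, and let $\Omega'$ be the set of points of $\Omega$ within $\eta^{d+2}$ of $\partial\Omega$. Take $r=\eta\ell$. The map $a\mapsto\one_{\Omega'}H_ru_a$ has bounded norm, and rank $\lesssim\eta^{d+2}r^{-d}\lesssim\eta^2m$. Lemma~\ref{le:poinc} and \eqref{kroger} then yield $\sum_{j\le m}\|\one_{\Omega'}\phi_j\|^2\lesssim\eta^2m$.

Choose a new $g\in C_c^\infty(\Omega)$ with $0\le g\le f$, and $g\ge(1-\eta)f$ on $\Omega\setminus\Omega'$. The functions $v_j=gu_j=(g/\beta)\phi_j$ satisfy, for large $n$,
\begin{equation}\label{cut}
\sum_{j\le m}\|v_j-\phi_j\|^2\lesssim\eta^2m .
\end{equation}

\emph{Localization in frequency.} For $|x-y|\le h$ we have $|v_j(x)-v_j(y)|\le g(x)|u_j(x)-u_j(y)|+O(h)|u_j(y)|$. Since $h^2/\tau\to0$, \eqref{form} implies
\[
\frac1{2\tau h^d}\iint_{\R^{2d}}k^-\Big(\frac{x-y}h\Big)|v_j(x)-v_j(y)|^2\le(1+o(1))E_j+o(1),
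\]
uniformly in $j$. The left side equals $\ell^{-d}\int\vartheta_n(\xi)|\hat v_j(\xi/\ell)|^2d\xi$, where
\[
\vartheta_n(\xi)=\tau^{-1}\int k^-(x)\big(1-\cos(2\pi h\,\xi\cdot x/\ell)\big)dx .
\]
Now $\vartheta_n\to|\xi|^2$ locally uniformly, and $\vartheta_n\gtrsim\min(|\xi|^2,\ell^2/h^2)$. Hence $\vartheta_n\ge\min(|\xi|^2,2r_d^2)-o(1)$ uniformly on $\R^d$.

Set $q(\xi)=|\Omega|^{-1}\sum_{j\le m}|\hat v_j(\xi/\ell)|^2$. Bessel's inequality gives $q\le1+o(1)$, and \eqref{cut} gives $\int q=1+O(\eta)$. Therefore
\[
\int\big(\min(|\xi|^2,2r_d^2)-r_d^2\big)(q-\one_B)\,d\xi\le\frac1m\sum_{j\le m}E_j-\int_B|\xi|^2d\xi+O(\eta)+o(1).
\]
The integrand on the left is nonnegative outside $B$, and at least $-o(1)$ on $B$. With \eqref{kroger}, this proves the first claim. It also shows that $\int_Bq\to1$ as $n\to\infty$ and then $\eta\to0$. But $\int_Bq=m^{-1}\sum_{j\le m}\|T_0v_j\|^2$. By \eqref{cut},
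\[
\|J\Pi J^*-\one_\Omega T_0\|^2_{\rm HS}=2m-2\sum_{j\le m}\|T_0\phi_j\|^2=o(m).\qedhere
\]
\end{proof}

Let $\mathbf A=(\langle\rho_i,\rho_j\rangle)_{i,j}$ be the Gram matrix of the embedding. Let $P$ be the multiplier with symbol $\psi(\ell\xi)$, and put $M=\sqrt w\,P\sqrt w$.

\begin{pro}\label{pr:gram}
For each of the three embeddings, $\|J\mathbf AJ^*-M\|_{\rm tr}=o(m)$.
\end{pro}

\begin{proof}
Let $T=P^{1/2}$. Set $\mathbf F=\Pi$ for (RW) and (NJW), and $\mathbf F=\mathbf S^s$ for (DM). We first show that
\begin{equation}\label{F}
\|J\mathbf FJ^*-\one_\Omega T\|_{\rm HS}^2=o(m).
\end{equation}
Only (DM) needs an argument. Apply Lemma~\ref{le:weyl} with $\lfloor\theta m\rfloor$ in place of $m$, for each $\theta>0$. The projector on the first $\lfloor\theta m\rfloor$ eigenvectors then corresponds to the ball $\theta^{1/d}B$, and $m^{-1}\sum_{j\le\theta m}E_j\to\int_0^\theta r_d^2y^{2/d}dy$. By monotonicity, $E_{\lfloor\theta m\rfloor}\to r_d^2\theta^{2/d}$. Since $2s\tau\to\pi$, the number $\lambda^s_{\lfloor\theta m\rfloor}$ converges to the value of $\sqrt\psi$ on the boundary of $\theta^{1/d}B$.

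Approximating this function of $\theta$ by step functions on $[0,\theta_0]$, we obtain \eqref{F} provided that $\limsup m^{-1}\sum_{j>\theta_0m}\lambda_j^{2s}$ tends to $0$ as $\theta_0\to\infty$. By Lemma~\ref{le:poinc}, $|\lambda_j|\le1-c$ for $j\ge h^{-d}$, and
\[
\sum_{j>\theta_0m}\lambda_j^{2s}\le\sum_{j>\theta_0m}e^{-c(j/m)^{2/d}}+(1-c)^{2s-2}\Tr\mathbf S^2 .
\]
The last term is $o(m)$ because $h^{-d}\asymp s^{d/2}m$. This proves \eqref{F}.

Up to an isometry of the feature space, the $\rho_i$ are the rows of an $n\times n$ matrix $\mathbf B$. For (RW) and (DM), $\mathbf B={\rm diag}(b_i)\mathbf F$ with $b_i=D_i^{-1/2}$. For (NJW), we have $\|\one_{V_i}J\Pi J^*\|_{\rm HS}^2=\Pi(i,i)$ and $\|\one_{V_i}T\|_{\rm HS}^2=m|V_i|/|\Omega|$. So \eqref{F} and the triangle inequality give
\[
\sum_i\Big(\sqrt{f(X_i)\Pi(i,i)}-\sqrt{m/(n|\Omega|)}\Big)^2=o(m).
\]
This says that $\|\mathbf B-{\rm diag}(b_i)\mathbf F\|_{\rm HS}^2=o(m)$ with $b_i=f(X_i)^{1/2}$.

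In all cases the function $b=\sum_ib_i\one_{V_i}$ is bounded and tends to $\sqrt w$ in $L^2$. Since $\|(b-\sqrt w)T\|_{\rm HS}^2=\ell^{-d}\|b-\sqrt w\|^2$, we get $\|J\mathbf BJ^*-\sqrt w\,T\|_{\rm HS}^2=o(m)$. Both operators have squared Hilbert--Schmidt norm $O(m)$. Multiplying each by its adjoint completes the proof.
\end{proof}

In particular, $m^{-1}\sum_i\|\rho_i\|^2\to\av(w)$. Let $a_C=|C|^{-1/2}\one_C\in\R^n$, so that $G(C)=\langle a_C,\mathbf Aa_C\rangle$. Disjoint clusters give orthonormal vectors. Hence, uniformly over all families of disjoint clusters,
\begin{equation}\label{gain}
\sum_C\big|G(C)-\widetilde G(C)\big|=o(m),\qquad\text{where }\ \widetilde G(C)=\langle Ja_C,MJa_C\rangle\le\max w .
\end{equation}
Suppose that $A$ is a fixed finite union of cubes, that $x\in\overline\Omega$, and that $x+\ell A\subset\Omega$. Since $\delta_n=o(\ell)$, we have, uniformly in $x$,
\begin{equation}\label{shape}
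\widetilde G\big(\{i:X_i\in x+\ell A\}\big)=w(x)e(A)+o(1).
\end{equation}

\subsection{Proof of Theorem~\ref{th:law}}

For a continuous function $\zeta>0$ on $\overline\Omega$, let $\zeta(C)$ be the mean of $\zeta(X_i)$ over $C$, and let $\Psi(\zeta)=\av\big(w\,p(\zeta/w)\big)$.

\begin{lem}\label{le:upper}
Uniformly over families of $O(m)$ disjoint clusters,
\[
\sum_C\big(G(C)-\zeta(C)\big)\le m\Psi(\zeta)+o(m).
\]
\end{lem}

\begin{proof}
Fix $R$. Let $Z$ range over the cubes of a grid of mesh $R\ell$ that are contained in $\Omega$, and let $w_Z,\zeta_Z$ be the values at their centers. We write $\omega_R$ for any nonnegative quantity whose upper limit in $n$ tends to $0$ as $R\to\infty$.

The kernel of $P$ is $\ell^{-d}\hat\psi((x-y)/\ell)$, with $\hat\psi\in L^2$. If $x,y\in\Omega$ are not in a common cube, then either $|x-y|\ge\sqrt R\,\ell$, or $x$ lies in a set of volume $O(R^{-1/2})+o(1)$. Hence $M_R=\sum_Zw_Z\one_ZP\one_Z$ satisfies $\|M-M_R\|_{\rm HS}^2\le\omega_Rm$. By \eqref{gain} and the Cauchy--Schwarz inequality,
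\[
\sum_CG(C)\le\sum_C\langle Ja_C,M_RJa_C\rangle+\omega_Rm .
\]

Define
\[
\theta_{CZ}=\|\one_ZJa_C\|^2,\qquad A_{CZ}=\ell^{-1}\Big(Z\cap\bigcup_{i\in C}V_i\Big),\qquad y_{CZ}=w_Ze(A_{CZ})-\zeta_Z .
\]
We treat the part of $\Omega$ outside the cubes as one more set $Z$, for which $y_{CZ}=-\min\zeta$. Thus $\sum_Z\theta_{CZ}=1$.

On a cube $Z$, the nonzero values of $Ja_C$ agree up to a factor $1+o(1)$. So this cube contributes $\theta_{CZ}(w_Ze(A_{CZ})+o(1))$ to $\langle Ja_C,M_RJa_C\rangle$. Also $\zeta(C)=\int\zeta\,|Ja_C|^2+o(1)$. Consequently,
\begin{equation}\label{up1}
\sum_C\big(G(C)-\zeta(C)\big)\le\sum_{C,Z}\theta_{CZ}\,y_{CZ}+\omega_Rm .
\end{equation}
For each cube $Z$, the sets $A_{CZ}$ are disjoint and lie in a cube of side $R$. By \eqref{p},
\begin{equation}\label{up2}
\sum_{C,Z}(y_{CZ})_+\le\sum_{\text{cubes }Z}R^dw_Z\,p(\zeta_Z/w_Z)=m\Psi(\zeta)+o(m).
\end{equation}
Since $\theta_{CZ}y_{CZ}\le(y_{CZ})_+$, the lemma follows on letting $R\to\infty$.
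\end{proof}

\begin{lem}\label{le:lower}
There are partitions into $K$ clusters whose total gain is at least $m(\Psi(\mu)+\alpha\mu)-o(m)$.
\end{lem}

\begin{proof}
Fix $\eps>0$. By Assumption 1(iii), for almost every $x\in\Omega$ the function $p$ is differentiable at $z=\mu/w(x)$. For such an $x$, choose $0<\eta<\min(z,1)$ so that both difference quotients of $p$ at $z$ with step $\eta$ are within $\eps$ of $-N(z)$. Choose a family $A_1,\dots,A_q\subset[0,R]^d$ that attains $p(z)$ up to $\eps\eta$. By approximation, the $A_j$ may be taken to be finite unions of cubes. Using the same family in \eqref{p} at $z\pm\eta$ gives
\[
|qR^{-d}-N(z)|\le2\eps,\qquad\text{and so}\qquad R^{-d}\sum_je(A_j)\ge p(z)+zN(z)-O(\eps).
\]

On all small balls around $x$, the functions $w$, $p(\mu/w)$ and $N(\mu/w)$ vary by at most $\eps$. By Vitali's covering theorem, finitely many disjoint balls of this kind cover $\Omega$ up to volume $\eps$. In each ball, repeat the corresponding family periodically at scale $\ell$, and let the observations in each copy of each $A_j$ form a cluster.

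By \eqref{mu}, this produces $m(\alpha+O(\eps))$ clusters. By \eqref{shape}, the sum of $\widetilde G$ over them is at least $m(\Psi(\mu)+\alpha\mu-O(\eps))$. Discard $O(\eps m)$ of them so that fewer than $K$ remain. Put all unassigned points in one further cluster, and split clusters until there are $K$. We conclude by \eqref{gain}, since $\eps$ is arbitrary.
\end{proof}

The two lemmas, with $\zeta=\mu$, and \eqref{cost} give the limit of the minimal cost. They also show that $\mathcal P_n$ is asymptotically optimal if and only if
\begin{equation}\label{opt}
\sum_{C\in\mathcal P_n}\big(G(C)-\mu\big)=m\Psi(\mu)+o(m).
\end{equation}
Let $g$ be continuous on $\overline\Omega$, and apply Lemma~\ref{le:upper} with $\zeta=\mu+\eps g$ for small real $\eps$. Subtracting \eqref{opt},
\[
-\eps\alpha\int g\,d\nu_n\le\Psi(\mu+\eps g)-\Psi(\mu)+o(1).
\]
By dominated convergence, $\eps\mapsto\Psi(\mu+\eps g)$ has derivative $-\av(gN(\mu/w))$ at $0$. Let $n\to\infty$, and then $\eps\to0$ from both sides. This gives $\alpha\int g\,d\nu_n\to\av(gN(\mu/w))$. \hfill$\Box$

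\section{Proofs of Corollary~\ref{co:phases} and Theorem~\ref{th:giant}}

\subsection{Proof of Corollary~\ref{co:phases}}

1. We may assume $\eps<1/2$. Use the notation of Lemma~\ref{le:upper} with $\zeta=\mu$, omitting the indices $C,Z$. By \eqref{opt} and \eqref{up1}, $\sum\theta y\ge m\Psi(\mu)-\omega_Rm$. Then \eqref{up2} gives
\[
\sum(1-\theta)\,y_+\le\omega_Rm .
\]
For $\eta>0$, \eqref{up2} with $\zeta=\mu+2\eta$ gives $\sum\theta(y-2\eta)_+\le m\Psi(\mu+2\eta)+o(m)$. Since $\sum\theta=K$,
\[
\sum\theta\,(2\eta-y)_+\le m\big(\Psi(\mu+2\eta)-\Psi(\mu)+2\alpha\eta+\omega_R\big).
\]
Combining the two displays,
\[
\frac1m\sum\theta\,\one\{y\le\eta\text{ or }\theta<1-\eps\}\le\frac{\Psi(\mu+2\eta)-\Psi(\mu)+2\alpha\eta}\eta+\frac{\omega_R}{\eps\eta}.
\]
By \eqref{mu}, the first term on the right tends to $0$ with $\eta$. Choose $\eta$ small and then $R$ large. For large $n$, all but $\eps K$ clusters $C$ then have a cube $Z$ with $\theta_{CZ}\ge1-\eps$ and $y_{CZ}>0$.

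A proportion at least $1-\eps$ of the points of such a cluster lie within $\delta_n$ of $Z$. Moreover, $|C|\theta_{CZ}\asymp n\ell^d|A_{CZ}|$, and $\mu/\max w\le e(A_{CZ})\le|A_{CZ}|\le R^d$. This proves the first statement.

2. The set $\mathcal I$ is closed and is null for the limit measure, so $\nu_n(\mathcal I)\to0$. Choose $\Lambda_n\to\infty$ with $\Lambda_n\nu_n(\mathcal I)\to0$, and call a cluster \emph{large} if it has more than $\Lambda_nn/K$ points. There are $o(K)$ large clusters. Every point outside them has $\nu_n$-mass at least $1/(n\Lambda_n)$, so $\mathcal I$ contains only $o(n)$ such points. Next, by \eqref{gain},
\[
\sum_{X_i\in\mathcal I}\|\bar\rho_{C(i)}\|^2=\sum_CG(C)\,\frac{|\{i\in C:X_i\in\mathcal I\}|}{|C|}\le K\nu_n(\mathcal I)\max w+o(m)=o(m).
\]
The last limit follows from Proposition~\ref{pr:gram}, on taking the trace against the indicator of $\bigcup_{X_i\in\mathcal I}V_i$ and using $|\partial\mathcal I|=0$.

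3. The limit measure charges $O$, so $\nu_n(O)\ge3\eps$ for some $\eps>0$ and all large $n$. Remove the given $o(K)$ clusters and the $\eps K$ exceptional clusters of statement 1. The remaining points of $O$ have total mass at least $\eps$, and each has mass at most $\Lambda/n$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:giant}}

Here $\mathbf A=\mathbf D^{-1/2}\mathbf F^2\mathbf D^{-1/2}\le\mathbf D^{-1}$ as quadratic forms. In particular, all gains are $O(1)$. Merging two clusters $C$ and $C'$ raises the cost by
\begin{equation}\label{merge}
\Delta(C,C')=G(C)+G(C')-G(C\cup C')=\langle a,\mathbf Aa\rangle,
\end{equation}
where
\[
a=\frac{|C'|^{1/2}a_C-|C|^{1/2}a_{C'}}{(|C|+|C'|)^{1/2}}.
\]
Indeed, $(a,a_{C\cup C'})$ and $(a_C,a_{C'})$ are orthonormal bases of the same plane. The next lemma shows that a freed centroid can always be reused, near the boundary of $\mathcal I$, for its full price.

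\begin{lem}\label{le:merge}
The minimum $\Delta_n$ of $\Delta(C,C')$ over distinct $C,C'\in\mathcal P_n$ satisfies $\liminf\Delta_n\ge\mu$.
\end{lem}

\begin{proof}
Merge a minimizing pair. The resulting partitions into $K-1$ clusters still satisfy \eqref{opt}, so Corollary~\ref{co:phases} applies to them. Let $\bar\rho_i$ be the centroid assigned to $i$ after the merger.

We have $\min_{\overline\Omega}w<\mu$ by hypothesis, and $\max w>\mu$ by \eqref{mu}. Since $\Omega$ is connected, the open set $O=\{x\in\Omega:\mu-\eps<w(x)<\mu\}$ is nonempty for each $\eps>0$. Fix $\eps$ and $R$. The number of grid cubes $Z\subset O$ of side $R\ell$ is of order $m$. Making $C_Z=\{i:X_i\in Z\}$ a new cluster lowers the cost by at least
\[
G(C_Z)-2\sum_{i\in C_Z}\|\rho_i\|\,\|\bar\rho_i\| .
\]
The new partition has at most $K$ clusters and $\mathcal P_n$ is optimal, so this quantity is at most $\Delta_n$.

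Now average over $Z$. Since $O\subset\mathcal I$, the subtracted terms have sum $o(m)$, by the Cauchy--Schwarz inequality and Corollary~\ref{co:phases}. By \eqref{gain} and \eqref{shape}, $\liminf\Delta_n\ge(\mu-\eps)\,e([0,R]^d)$. Let $R\to\infty$ and $\eps\to0$.
\end{proof}

\paragraph{Proof of statement 1.} By \eqref{merge}, $\Delta(C,C')\le\langle a,\mathbf D^{-1}a\rangle$. This is a convex combination of the means of $1/D_i$ over $C$ and over $C'$. So this mean is at least $\Delta_n\ge1/t-o(1)$ for every cluster except possibly one, $C_n^*$. Summing over the other clusters gives $(n-|C_n^*|)\Delta_n\le\sum_i1/D_i$, and \eqref{deg} concludes.

\paragraph{Proof of statement 2.} For (DM) the entries of $\mathbf A$ are nonnegative, so \eqref{merge} gives $\Delta(C,C')\le\max(G(C),G(C'))$. Take for $C_n^*$ a cluster of smallest gain. Then
\begin{equation}\label{allbutone}
G(C)\ge\Delta_n\ge\mu-o(1)\qquad\text{for all }C\ne C_n^*.
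\end{equation}
Since $G(C)$ is at most the mean of $1/D_i$ over $C$, this choice also satisfies statement 1.

Let $\mathcal G$ be the family of large clusters other than $C_n^*$, and let $\Gamma$ be their union. By the proof of Corollary~\ref{co:phases}, it suffices to show that only $o(n)$ indices $i\in\Gamma$ have $X_i\in\mathcal I$.

Fix $R$ and $\eta>0$, and consider the sets $C_Z$ for all grid cubes $Z\subset\Omega$ of side $R\ell$. Each has $O(n/m)$ points. By \eqref{gain} and \eqref{shape},
\[
\sum_Z\sum_{i,j\in C_Z}\mathbf A(i,j)=\sum_Z|C_Z|\,G(C_Z)=n|\Omega|\,e([0,R]^d)+o(n).
\]
The sum of all entries of $\mathbf A$ is at most $\sum_i1/D_i=n|\Omega|+o(n)$. By Proposition~\ref{pr:N}, the entries outside these blocks thus have sum $O(n/R)+o(n)$. Call the nonempty sets $C\cap C_Z$, $C\in\mathcal G$, \emph{pieces}. Nonnegativity of the entries and \eqref{allbutone} give
\begin{equation}\label{pieces}
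\mu|\Gamma|-o(n)\le\sum_{C\in\mathcal G}|C|\,G(C)\le\sum_{\text{pieces }C'}|C'|\,G(C')+O(n/R)+o(n).
\end{equation}

Only $o(m)$ pieces have gain above $\mu+\eta$. Otherwise, along a subsequence, we could replace the $o(m)$ clusters of $\mathcal G$ by $\lfloor cm\rfloor$ such pieces. By \eqref{opt}, the resulting disjoint family would satisfy $\sum(G-\mu)\ge m\Psi(\mu)+c\eta m-o(m)$, which contradicts Lemma~\ref{le:upper}. These pieces therefore contribute $o(n)$ to \eqref{pieces}.

The gain of any other piece is at most $\mu+\eta$, and at most the mean of $1/D_i$ over that piece. By \eqref{deg} and the uniform continuity of $w$, these pieces contribute at most $\sum_{i\in\Gamma}\min(\mu,w(X_i))+\eta n+o(n)$. Letting $R\to\infty$ and $\eta\to0$ in \eqref{pieces}, we obtain
\[
\sum_{i\in\Gamma}\big(\mu-w(X_i)\big)_+=o(n).
\]
Since $\{w=\mu\}$ is a null set, the result follows. \hfill$\Box$

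\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

D. P. Bourne, B. Schmitzer and B. Wirth (2018). Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

N. Garc\'ia Trillos, F. Hoffmann and B. Hosseini (2021). Geometric structure of graph Laplacian embeddings. \emph{J. Mach. Learn. Res.} 22.

N. Garc\'ia Trillos and D. Slep\v cev (2018). A variational approach to the consistency of spectral clustering. \emph{Appl. Comput. Harmon. Anal.} 45.

S. Graf and H. Luschgy (2000). \emph{Foundations of Quantization for Probability Distributions}. Springer.

J. A. Hartigan (1975). \emph{Clustering Algorithms}. Wiley.

D. P. Hofmeyr (2018). Connecting spectral clustering to maximum margins and level sets. arXiv:1812.06397.

G. Kindler and R. O'Donnell (2012). Gaussian noise sensitivity and Fourier tails. \emph{IEEE Conference on Computational Complexity}.

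P. Kr\"oger (1992). Upper bounds for the Neumann eigenvalues on a bounded domain in Euclidean space. \emph{J. Funct. Anal.} 106.

S. Lafon and A. B. Lee (2006). Diffusion maps and coarse-graining. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 28.

P. Li and S.-T. Yau (1983). On the Schr\"odinger equation and the eigenvalue problem. \emph{Comm. Math. Phys.} 88.

U. von Luxburg, M. Belkin and O. Bousquet (2008). Consistency of spectral clustering. \emph{Ann. Statist.} 36.

D. Marin, M. Tang, I. Ben Ayed and Y. Boykov (2019). Kernel clustering: density biases and solutions. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 41.

A. Ng, M. Jordan and Y. Weiss (2002). On spectral clustering: analysis and an algorithm. \emph{Adv. Neural Inf. Process. Syst.} 14.

B. Pelletier and P. Pudlo (2011). Operator norm convergence of spectral clustering on level sets. \emph{J. Mach. Learn. Res.} 12. arXiv:1002.2313.

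R. Peng, H. Sun and L. Zanetti (2017). Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM J. Comput.} 46.

D. Pollard (1981). Strong consistency of $k$-means clustering. \emph{Ann. Statist.} 9.

G. Schiebinger, M. J. Wainwright and B. Yu (2015). The geometry of kernelized spectral clustering. \emph{Ann. Statist.} 43.

J. Shi and J. Malik (2000). Normalized cuts and image segmentation. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 22.

P. L. Zador (1982). Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} 28.
\par}

\appendix
\section{The profile $N$ (proof of Proposition~\ref{pr:N})}

Let $A$ have volume $v>0$. Constants in this appendix depend only on $d$.

\paragraph{Small sets.} We have $e(A)=v-v^{-1}\iint_{A^2}(1-\hat\psi(x-y))\,dx\,dy$, and $1-\hat\psi(x)\asymp\min(|x|^2,1)$. For each $x$, at least half of $A$ lies at distance $\gtrsim v^{1/d}$ from $x$. Hence
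\begin{equation}\label{small}
1-e(A)/v\gtrsim\min(v^{2/d},1),\qquad\text{and}\qquad1-e(A)/v\lesssim v^{2/d}\ \text{ for cubes}.
\end{equation}

\paragraph{Large sets.} We use a subadditivity argument in the spirit of Kindler and O'Donnell (2012). Set
\begin{align*}
H&=v(1-e(A))=\int(1-\psi)|\hat\one_A|^2,\\
\gamma(y)&=|A\triangle(A+y)|=\int4\sin^2(\pi\xi\cdot y)\,|\hat\one_A(\xi)|^2d\xi,
\end{align*}
and $\Theta=\sup_{|y|\le1}\gamma(y)$. Averaging over $y$ shows that $\Theta\asymp\int\min(|\xi|^2,1)|\hat\one_A|^2$. Thus $H\lesssim\Theta$, and $\Theta\lesssim v^{1-1/d}$ for a cube.

Conversely, $\gamma$ is subadditive, and $1-\psi\gtrsim1$ outside $B$. Splitting the integral that defines $\gamma$ along $\partial B$, we get for every integer $q\ge1$
\[
\Theta\le q\sup_{|y|\le1/q}\gamma(y)\lesssim q^{-1}\Theta+qH .
\]
Taking $q$ large gives $\Theta\lesssim H$. Since $\int|A\cap(A+y)|\,dy=v^2$, some $y$ with $|y|\lesssim v^{1/d}$ has $\gamma(y)\ge v$. By subadditivity, $v\lesssim(1+v^{1/d})\Theta$. Therefore
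\begin{equation}\label{large}
1-e(A)\gtrsim(1+v^{1/d})^{-1},\qquad\text{and}\qquad1-e(A)\lesssim v^{-1/d}\ \text{ for cubes}.
\end{equation}
This contains the second claim of the proposition.

\paragraph{Conclusion.} By \eqref{p}, $p(z)\le\sup_A(e(A)-z)_+/|A|$, and $p(z)\ge(e(A)-z)/|A|$ for every cube $A$. In particular, $p$ and $N$ vanish on $[1,\infty)$. Optimizing over $v$ in \eqref{small} gives
\[
1-p(z)\asymp z^{2/(d+2)},\qquad0<z\le1 .
\]
For $z$ close to $1$, \eqref{large} shows that $e(A)>z$ forces $v\gtrsim(1-z)^{-d}$. It also shows that a cube whose side is a large multiple of $1/(1-z)$ has $e(A)-z\ge(1-z)/2$. So $p(z)\asymp(1-z)^{d+1}$ as $z\uparrow1$.

Convexity transfers these bounds to the derivative. For $z$ close to $1$,
\[
\frac{p(z)}{1-z}\le N(z)\le\frac{p(2z-1)}{1-z}.
\]
For small $z$ and a large constant $\Lambda$,
\[
\frac{p(z)-p(\Lambda z)}{\Lambda z}\le N(z)\le\frac{1-p(z)}z .
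\]
This gives the stated order near $1$ and near $0$. In between, $N$ is bounded above and below by positive constants, because it is monotone. \hfill$\Box$

\end{document}
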